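\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\bits}{\{0,1\}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\adv}{\mathsf{A}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\AdvRisk}{\mathsf{AdvRisk}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\Enc}{\mathsf{Encode}}
\newcommand{\Dec}{\mathsf{Decode}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\er}{\mathsf{er}}
\newcommand{\rate}{\mathsf{cr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
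\DeclareMathOperator{\negl}{negl}

\title{Computational Robustness Follows from a Single Hard Puzzle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can have adversarial examples that no efficient attacker is able to find. Garg, Jha, Mahloujifar and Mahmoody proved this in a strong form. Any learning problem and classifier can be wrapped so that efficient attackers gain nothing from a linear number of bit flips, while unbounded attackers keep their original success at a polylogarithmic extra cost. Their proof uses short digital signatures, obtained from one-way functions through Rompel's theorem.

We obtain the same guarantees, with the same parameters, without signatures or hashing. Our wrapper stores the instance and one image of a one-way function in an error correcting code, and the analysis is a direct appeal to one-wayness. The wrapper does not need to reject inputs, so the same proof gives a separation without tamper detection, which originally took a second construction.
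\end{abstract}

\section{Introduction}

An accurate classifier can often be fooled by a small change to its input \citep{szegedy}. A proof of robustness usually shows that no such change exists. Against a real attacker, it would be enough that no such change can be found.

\paragraph{Can adversarial examples exist and still be out of reach?}
\citet{gjmm} showed that they can. Take any problem $\sfQ$ and any classifier whose error is $\alpha$, but rises to $\beta$ when $b$ input bits may be flipped. Their main theorem provides a related problem on $\Theta(n)$ bits, with a classifier that has two properties. Its error is at most $\alpha+\negl(n)$ against polynomial-size attackers with budget $\Omega(n)$. Its error is at least $\beta$ against unbounded attackers with budget $b+\polylog(n)$.

\paragraph{Where is the weight of the known proof?}
That proof signs the instance, protects the verification key with a code, and rejects inputs with an invalid signature. The unbounded attacker pays for every signature bit that it rewrites, so the signatures must be short. They are obtained from exponentially hard one-way functions through universal one-way hashing \citep{ny,rompel}, which is by far the deepest step. This raises the following question.
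\begin{quote}
\emph{Can the separation be derived directly from the hardness of one search problem, with nothing being authenticated?}
\end{quote}

\subsection{Our Results}

\paragraph{From one hard puzzle to computational robustness.}
We show that it can (Theorem~\ref{thm:main}). \citet{gjmm} state their guarantees for their signature wrapper, and we prove them for a simpler wrapper. The instance length, both budgets and both risk bounds are unchanged. As in their work, the wrapping is public and efficient, and it looks at neither the label nor the classifier.

Besides the code, we use only a hard \emph{puzzle} with short solutions. Inverting a subexponentially hard one-way function on polylogarithmically many bits is such a puzzle. So is finding a signature on one fixed message. Hence our theorem holds under either form of their assumption (Appendix~\ref{sec:tools}).

\paragraph{Is tamper detection needed?}
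For classifiers that must always output a label, \citet{gjmm} give a separate construction, with $n$ copies of a signature, which does not wrap an arbitrary problem. Our wrapper adds no rejections, so it covers this setting for every $\sfQ$ (Corollary~\ref{cor:nostar}).

\paragraph{Extension: from classifiers to learners.}
The main theorem, theirs and ours, is about one family of classifiers. The signature wrapper has an additional feature, recorded in a corollary of \citet{gjmm}: it preserves the hardness of \emph{learning} a classifier that resists unbounded attackers. Our main wrapper lacks this feature, since decoding alone recovers the original instance. Section~\ref{sec:learners} restores it, still without hashing, for efficiently computable classifiers with polylogarithmically long outputs. The main theorem does not depend on that section.

\paragraph{Other related work.}
Drawing a fresh challenge for each example and protecting it with a code is the idea of \citet{gjmm}, and we keep it. \citet{gjmmw} describe a version of the signature construction in which the signed message is the label bit, and they avoid rejection by list decoding. That version concerns a specific task and is not a general wrapper. Placing a fragile copy of some information next to an encoded one appears in \citet{dnv}, building on \citet{blpr}, where the aim is to make robust learning hard.

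The closest precedent for our classifier is the backdoor of \citet{gkvz}, in which a valid signature activates an otherwise dormant branch of a model; see \citet{brv} for a recent development. There the challenge is sampled together with the model, whereas our classifier is fixed. Dormant branches of this kind are familiar from the trapdoor technique of \citet{fls}. Our contribution is to observe that such a branch can replace authentication in the separation theorem.

\subsubsection{Techniques}

The signature wrapper starts with a fragile classifier $h$ and defends it. We first make $h$ perfectly robust by encoding its input. We then put the fragility back, behind a puzzle.

\smallskip\noindent\emph{\underline{Initial attempt}.}
Present $x$ as $(x,0^\ell,\Enc(x))$, and fix a puzzle $z$ with $\ell$-bit solutions. The new classifier normally applies $h$ to the decoded copy of $x$. If the middle field solves $z$, it applies $h$ to the plain copy instead. An unbounded attacker writes down a solution and attacks the plain copy. Unfortunately, a small circuit can do so too, because a solution to a fixed puzzle can be hardwired.

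\smallskip\noindent\emph{\underline{Actual construction}.}
We draw $z$ afresh for each example and encode the pair $(x,z)$. An attacker within the decoding radius cannot alter this pair, so it cannot alter the prediction without solving $z$. The sampler never hands out a solution. There is therefore no need to prevent a solution for $x$ from being reused for another instance, which was the job of the signature.

\section{Defining Risk under Bounded and Unbounded Attacks}

\paragraph{Notation.}
We use the model of \citet{gjmm}. A problem $\sfP=(\cX,\cY,D,\cH)$ has a set $\cX$ of bit strings of equal length, a label set $\cY$, a distribution $D$ on $\cX\times\cY$, and a class $\cH$ of classifiers $h\colon\cX\to\cY\cup\{\star\}$. The output $\star\notin\cY$ reports tampering. We write $\Risk_\sfP(h)=\Pr_{(x,y)\gets D}[h(x)\neq y]$, and $\HD$ for Hamming distance. A function is negligible if it is $n^{-\omega(1)}$. Throughout, $n$ is sufficiently large.

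\begin{definition}[Adversarial risk]\label{def:game}
An adversary with budget $b$ receives $(x,y)\gets D$ and has oracle access to $h$ and to a sampler for $D$. Its output $x'$ \emph{wins} if
\[
x'=x \text{ and } h(x)\neq y,
\qquad\text{or}\qquad
0<\HD(x,x')\le b \text{ and } h(x')\notin\{y,\star\}.
\]
The best winning probability is denoted by $\AdvRisk_{\sfP,b}(h)$, and the best among oracle circuits of size $s$ by $\AdvRisk_{\sfP,b,s}(h)$. For a learner $L$, the quantity $\AdvRisk_{\sfP,b}(L)$ refers to the same game with $h$ produced by $L$ from independent samples of $D$.
\end{definition}

An unbounded adversary can try every $x'$. Thus $\AdvRisk_{\sfP,b}$ is the probability that a winning output exists.

\begin{definition}[Computational robustness]
Classifiers $h_n$ for problems $\sfP_n$ are \emph{computationally robust with risk at most $\alpha$} against budget $b(n)$ if $\AdvRisk_{\sfP_n,b(n),s(n)}(h_n)\le\alpha+\negl(n)$ for every polynomial $s$.
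\end{definition}

\section{From a Hard Puzzle to Computational Robustness}

We use two tools, defined formally in Appendix~\ref{sec:tools}. The first is a code that maps $k=\lfloor\rate\cdot n\rfloor$ bits to $n$ bits and corrects $\er\cdot n$ errors, for constants $\rate,\er>0$. The second is a hard puzzle. A random puzzle $z\in\bits^\lambda$ always has a solution $w$ of length $\ell(\lambda)=\polylog(\lambda)$, recognized by an efficient test $V(z,w)=1$, but polynomial-size circuits find one only with negligible probability.

\subsection{Computational Robustness with or without Tamper Detection}

\begin{construction}[Puzzle wrapper]\label{con:main}
Fix a problem $\sfQ=(\bits^d,\cY,D,\cH)$ and a classifier $h\in\cH$ with $\Risk_\sfQ(h)=\alpha$. Define $\sfP_n$ and $h_n$ as follows.
\begin{enumerate}
\item The instance space is $\bits^{d+\ell(n)+n}$, and the label set is $\cY$.
\item To sample from $D_n$, draw $(x,y)\gets D$ and an independent puzzle $z$ of length $\lambda=k-d$. Output the instance $\bar x=(x,\,0^{\ell(n)},\,\Enc(x,z))$ with label $y$.
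\item On input $(u,w,c)$, the classifier computes $(x,z)=\Dec(c)$ and outputs
\[
h_n(u,w,c)=\begin{cases} h(u) & \text{if } V(z,w)=1,\\ h(x) & \text{otherwise.}\end{cases}
\]
\end{enumerate}
The hypothesis class consists of the members of $\cH$, wrapped in this way.
\end{construction}

\begin{theorem}\label{thm:main}
The classifiers $h_n$ have risk $\alpha$, and they are computationally robust with risk at most $\alpha$ against budget $\er\cdot n$. Against unbounded adversaries, for every $b$,
\[
\AdvRisk_{\sfP_n,\,b+\ell(n)}(h_n)\ \ge\ \AdvRisk_{\sfQ,b}(h).
\]
\end{theorem}

Every output of $h_n$ is an output of $h$. This gives the following corollary, whose last assertion is the case where $d=b=1$, $x=y$ is a uniform bit, and $h$ is the identity.

\begin{corollary}\label{cor:nostar}
If $h$ never outputs $\star$, then Theorem~\ref{thm:main} holds for classifiers that never output $\star$. In particular, some binary problem has such classifiers that are computationally robust with risk $0$ against budget $\er\cdot n$, and whose adversarial risk at budget $\ell(n)+1$ is $1$.
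\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On an untouched instance the two branches agree, so $h_n(\bar x)=h(x)$ and the risk is $\alpha$. We turn to bounded adversaries.

\begin{claim}\label{clm:bounded}
A circuit $\adv$ of size $s=\poly(n)$ and budget $\er\cdot n$ wins with probability at most $\alpha+\negl(n)$.
\end{claim}
\begin{proof}
Let $(u,w,c)$ be the output of $\adv$. If it wins, then $c$ is within distance $\er\cdot n$ of $\Enc(x,z)$, so it decodes to the sampled pair $(x,z)$. The prediction, which is not $y$, is then $h(x)$ unless $w$ solves $z$. Hence
\[
\Pr[\adv\text{ wins}]\ \le\ \Pr[h(x)\neq y]+\Pr[V(z,w)=1].
\]
The first term is $\alpha$. The second is the success probability of the following solver: given $z$, draw $(x,y)\gets D$, form $\bar x$, run $\adv(\bar x,y)$, and output $w$. The solver answers oracle calls using the fixed finite function $h$ and at most $s$ further draws from $D$. Its draws and coins are independent of $z$, so we may hardwire their best values. This gives a polynomial-size circuit. As $\lambda=\Theta(n)$, the second term is $\negl(n)$.
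\end{proof}

It remains to treat unbounded adversaries.

\begin{claim}
If there is a winning output against $h$ at $(x,y)$ with budget $b$, then there is one against $h_n$ at $(\bar x,y)$ with budget $b+\ell(n)$.
\end{claim}
\begin{proof}
If $h(x)\neq y$, then $\bar x$ itself wins. Otherwise some $u$ has $\HD(x,u)\le b$ and $h(u)\notin\{y,\star\}$. Let $w$ solve $z$. The point $(u,w,\Enc(x,z))$ is within distance $b+\ell(n)$ of $\bar x$, and $h_n$ maps it to $h(u)$.
\end{proof}

Taking probabilities over the example proves the theorem.
\end{proof}

As in \citet{gjmm}, the theorem is stated for a fixed $\sfQ$. The proof also allows $\sfQ$ and $h$ to vary with $n$, provided that $d\le k/2$ and $h$ has polynomial-size circuits. One may therefore take $n=\Theta(d)$, so that wrapping lengthens instances by only a constant factor.

\subsection{Extension to All Efficient Learners}\label{sec:learners}

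To carry over lower bounds against learners, we make the codeword independent of $x$. We do so by applying the one-time signature of \citet{lamport} to the prediction $h(x)$, much as \citet{gjmmw} sign the label. A short prediction needs no hashing. In this section, learners are given $1^n$ and may output arbitrary circuits.

\begin{construction}[Two puzzles per output bit]\label{con:learn}
Let $\sfQ_n$ have distribution $D$ and instances of length $\poly(n)$. Let $h$ be a polynomial-time classifier for it with risk $\alpha$, whose outputs are written with $t\le\polylog(n)$ bits. Define $\sfP'_n$ and $h'_n$ as follows.
\begin{enumerate}
\item To sample a map $W$, draw independent puzzles $z_{i,a}$ of length $\lfloor k/(2t)\rfloor$ with solutions $w_{i,a}$, for $i\in[t]$ and $a\in\bits$. Let $c$ encode the list of puzzles, padded to $k$ bits, and set
$W(u)=(u,\,w_{1,h(u)_1},\dots,w_{t,h(u)_t},\,c)$.
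\item An example of $\sfP'_n$ is $(W(x),y)$, for $(x,y)\gets D$ and a fresh $W$.
\item On input $(u,w_1,\dots,w_t,c)$, the classifier $h'_n$ decodes the puzzles from $c$. It outputs $h(u)$ if $w_i$ solves $z_{i,h(u)_i}$ for every $i$, and $\star$ otherwise.
\end{enumerate}
\end{construction}

\begin{theorem}\label{thm:learn}
The classifiers $h'_n$ are computationally robust with risk at most $\alpha$ against budget $\er\cdot n$. For every polynomial-time learner $L'$ for $\sfP'_n$, there is a polynomial-time learner $L$ for $\sfQ_n$ such that, for every $b$,
\[
\AdvRisk_{\sfP'_n,\,b+t\ell(n)}(L')\ \ge\ \AdvRisk_{\sfQ_n,b}(L).
\]
\end{theorem}

\begin{proof}
We have $h'_n(W(x))=h(x)$. Suppose that $h(x)=y$ and the adversary wins with budget $\er\cdot n$. Then the puzzles are decoded correctly, all tests pass, and $h(u)\neq h(x)$. So for some $i$ the adversary has solved $z_{i,1-h(x)_i}$, whose solution is not needed to form $W(x)$. A solver can choose $i$ uniformly, put its challenge in that position, generate the other puzzles itself, and simulate the adversary as in Claim~\ref{clm:bounded}. The adversary's view is independent of $i$, and the puzzles have length at least $n/\polylog(n)$. A polynomial-size adversary therefore wins with probability at most $\alpha+t\cdot\negl(n)$.

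The learner $L$ wraps each training example with a fresh map and runs $L'$ to get $g$. It then samples one more map $W$ and outputs $g\circ W$. For a test example $(x,y)$, the triple $(g,W(x),y)$ is distributed as in the game for $L'$. The map $W$ is injective, and $\HD(W(x),W(u))\le\HD(x,u)+t\ell(n)$. Thus whenever $u$ wins against $g\circ W$ with budget $b$, the point $W(u)$ wins against $g$ with budget $b+t\ell(n)$.
\end{proof}

\section{Conclusion}

The gap between computational and information-theoretic robustness follows from a code and one hard search problem with short solutions. Two questions remain.
\begin{itemize}
\item Theorem~\ref{thm:learn} needs $h$ to be efficient and to have short outputs, while the corresponding corollary of \citet{gjmm} is stated without these conditions. Can they be removed without hashing?
\item Like the signature wrapper, ours plants the hardness in the data. Does the gap occur in natural tasks, as \citet{gjmm} asked?
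\end{itemize}

\begin{thebibliography}{99}

\bibitem[Bogdanov et~al.(2026)]{brv}
A.~Bogdanov, A.~Rosen, and N.~Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.

\bibitem[Bubeck et~al.(2019)]{blpr}
S.~Bubeck, Y.~T. Lee, E.~Price, and I.~Razenshteyn. Adversarial examples from computational constraints. In \emph{ICML}, PMLR 97:831--840, 2019.

\bibitem[Degwekar et~al.(2019)]{dnv}
A.~Degwekar, P.~Nakkiran, and V.~Vaikuntanathan. Computational limitations in robust classification and win-win results. In \emph{COLT}, 2019. arXiv:1902.01086.

\bibitem[Feige et~al.(1990)]{fls}
U.~Feige, D.~Lapidot, and A.~Shamir. Multiple non-interactive zero knowledge proofs based on a single random string. In \emph{FOCS}, 1990.

\bibitem[Garg et~al.(2020)]{gjmm}
S.~Garg, S.~Jha, S.~Mahloujifar, and M.~Mahmoody. Adversarially robust learning could leverage computational hardness. In \emph{ALT}, PMLR 117:364--385, 2020. arXiv:1905.11564.

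\bibitem[Garg et~al.(2022)]{gjmmw}
S.~Garg, S.~Jha, S.~Mahloujifar, M.~Mahmoody, and M.~Wang. Overparameterization from computational constraints. In \emph{NeurIPS}, 2022. arXiv:2208.12926.

\bibitem[Goldwasser et~al.(2022)]{gkvz}
S.~Goldwasser, M.~P. Kim, V.~Vaikuntanathan, and O.~Zamir. Planting undetectable backdoors in machine learning models. In \emph{FOCS}, 2022. arXiv:2204.06974.

\bibitem[Justesen(1972)]{justesen}
J.~Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Transactions on Information Theory}, 18(5):652--656, 1972.

\bibitem[Lamport(1979)]{lamport}
L.~Lamport. Constructing digital signatures from a one way function. Technical Report CSL-98, SRI International, 1979.

\bibitem[Naor and Yung(1989)]{ny}
M.~Naor and M.~Yung. Universal one-way hash functions and their cryptographic applications. In \emph{STOC}, 1989.

\bibitem[Rompel(1990)]{rompel}
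J.~Rompel. One-way functions are necessary and sufficient for secure signatures. In \emph{STOC}, 1990.

\bibitem[Szegedy et~al.(2014)]{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.

\end{thebibliography}

\appendix
\section{Useful Tools}\label{sec:tools}

\begin{definition}[Error correcting code]
A code with rate $\rate$ and error rate $\er$ is a pair of polynomial-time maps $\Enc\colon\bits^k\to\bits^n$ and $\Dec\colon\bits^n\to\bits^k$, where $k=\lfloor\rate\cdot n\rfloor$, such that $\Dec(c)=m$ whenever $\HD(c,\Enc(m))\le\er\cdot n$. A decoder that would report failure outputs $0^k$ instead.
\end{definition}

Such codes exist for some constants $\rate,\er>0$ and all large $n$ \citep{justesen}. The construction of \citet{gjmm} uses the same tool.

\begin{definition}[Hard puzzle with short solutions]
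Let $\ell(\lambda)=\polylog(\lambda)$ be nondecreasing and efficiently computable. A hard puzzle consists of a probabilistic polynomial-time sampler $\Gen$ and a polynomial-time predicate $V$ with two properties.
\begin{enumerate}
\item \textbf{Solvability:} for all large $\lambda$, $\Gen(1^\lambda)$ outputs a puzzle $z\in\bits^\lambda$ and a solution $w\in\bits^{\ell(\lambda)}$ with $V(z,w)=1$.
\item \textbf{Hardness:} for every polynomial $s$, the maximum of $\Pr[V(z,B(z))=1]$ over circuits $B$ of size $s(\lambda)$ is negligible in $\lambda$.
\end{enumerate}
We let $V$ read only the first $\ell(\lambda)$ bits of $w$, so solutions can be padded to $\ell(n)$ bits when $\lambda\le n$.
\end{definition}

\paragraph{Puzzles from one-way functions.}
Let $f$ be computable in polynomial time and subexponentially hard to invert. This means that for some $\varepsilon>0$ and all large $r$, circuits of size $2^{r^\varepsilon}$ find a preimage of $f(w)$, for uniform $w\in\bits^r$, with probability at most $2^{-r^\varepsilon}$. Exponentially hard one-way functions are a special case. Take $r=\ell(\lambda)=\lceil\log_2\lambda\rceil^{\lceil 2/\varepsilon\rceil}$. The sampler draws a uniform $w$ and sets $z=f(w)10\cdots0$, padded to $\lambda$ bits, and $V$ checks this equation. Hardness holds because $2^{r^\varepsilon}\ge\lambda^{\log_2\lambda}$.

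\paragraph{Puzzles from short signatures.}
Suppose instead that we are given the primitive used by \citet{gjmm}: a one-time signature scheme with $\lambda$-bit verification keys and $\ell(\lambda)$-bit signatures. Let $z$ be a verification key, and let its solutions be the valid signatures on a fixed message $m_0$. Solvability is the completeness of the scheme. Any solver is a forger: it requests a signature on some $m_1\neq m_0$, ignores the reply, and outputs its solution as a signature on $m_0$. So Theorem~\ref{thm:main} holds under exactly their hypotheses, with the same $\ell$ and $\er$.

\end{document}
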